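# A Short Proof that Predictive Complexity Requires Mixability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan and Vovk showed that conditional predictive complexity exists only for mixable games. Their proof rests on a lower bound for prediction with large pools of experts. We give a short proof from the definitions. If a game is not mixable, a suitable rescaling turns every superloss process into a semimeasure and turns two constant predictions into two different Bernoulli measures. A semimeasure cannot dominate both of them to within a factor smaller than 2.

The argument also covers games without signals, with no computability assumption on the game, and it extends to all finite outcome spaces.

**Keywords:** Predictive Complexity, Mixability, Supporting Line.

## 1 Introduction

This paper gives a new proof of the main result of Kalnishkan and Vovk [KV00, Theorem 1], the necessity of mixability for the existence of predictive complexity with signals. Section 2 recalls the definitions, which come from [VW98] and [KV00]. For the sufficiency of mixability, see [VW98, Kaln15].

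In Subsect. 3.1 we prove the theorem in the setting of [KV00]. The original proof has three layers: the lower bound of [Vovk98] for large pools of experts, Watkins's reduction from many experts to two, and an inductive construction of outcomes and signals. Most of the difficulty lies in the first layer, which is quoted without proof both there and in the later account of Watkins's theorem in [Vovk07]. The related lower bounds of [HKW98] assume a smooth loss function. We replace all three layers by one supporting line and one sum over the strings of length $n$.

The tools are known. In [Vovk07], mixability is described by shifted logarithmic-loss curves that support the set of superpredictions. In [Vovk15], such a curve converts superloss processes of a mixable game into those of the logarithmic-loss game. The sum we estimate is Shtarkov's [Sht87], and two constant predictions are already used against non-convex games in [KV00, Lemma 3]. Our contribution is the observation that, in a non-mixable game, some supporting curve touches the set at *two* points, and that these two points are the only experts needed.

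In Subsect. 3.2 we remove the signals. We also remove the convention of [KV00] that the game is given by a computable loss function, so the theorem is proved for every generalised game. Necessity without signals was left open in [KV00]. It was obtained for games whose curvature vanishes in a non-trivial way in [KVy02], and for binary games in general in [KVV04]. We have not been able to consult the full text of these two papers, and we claim no priority for the splicing construction in that subsection. Section 4 treats larger outcome spaces.

None of the results cited above is used in our proofs.

## 2 Definitions

The outcome space is $\Omega=\{0,1\}$. The empty string is $\Lambda$, and $|\mathbf x|$ is the length of a string $\mathbf x$. Inequalities between vectors are coordinatewise.

A *generalised game* $(S)$ is given by a non-empty set $S\subseteq(-\infty,+\infty]^2$ of *superpredictions* such that

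- if $s\in S$ and $s'\ge s$, then $s'\in S$;
- the coordinates of the points of $S$ have a common finite lower bound;
- $S$ is the closure of $S\cap\mathbb R^2$ in $[-\infty,+\infty]^2$.

For $\beta\in(0,1)$ put
$$T_\beta=\{(\beta^{s_0},\beta^{s_1})\mid s\in S\},$$
where $\beta^{+\infty}=0$. This set is compact. It is also *downward closed*: if $t\in T_\beta$ and $0\le t'\le t$, then $t'\in T_\beta$. The game is *mixable* if, for some $\beta$, all convex combinations of points of $T_\beta$ belong to $T_\beta$, that is, if $T_\beta$ is convex.

Let $\Sigma$ be a space of signals. A *superloss process* for $(S,\Sigma)$ is a function $L:(\Omega\times\Sigma)^*\to(-\infty,+\infty]$ such that

- $L(\Lambda)=0$;
- for every history $(\mathbf x,\overline\sigma)$ and every $\sigma\in\Sigma$, some $s\in S$ satisfies $L(\mathbf x\omega,\overline\sigma\sigma)\ge L(\mathbf x,\overline\sigma)+s_\omega$ for all $\omega\in\Omega$;
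- $L$ is semicomputable from above.

Where $L(\mathbf x,\overline\sigma)$ is finite, the second condition says that the pair of increments of $L$ lies in $S$. A game without signals corresponds to a one-point $\Sigma$.

A superloss process $\mathcal K$ is *universal* if for every superloss process $L$ there is a constant $C$ with $\mathcal K\le L+C$. *Predictive complexity exists* if there is a universal superloss process.

For $s\in(-\infty,+\infty]^2$ we write
$$\ell_s(x_1\dots x_n)=s_{x_1}+\dots+s_{x_n}$$
for the loss of playing $s$ at every trial. If $r\in S$ has rational coordinates, then $\ell_r$ is a finite superloss process that ignores the signals. Such points $r$ exist, so a universal process is finite everywhere.

Finally, call a function $F:\Omega^*\to\mathbb R$ *admissible* if $F(\Lambda)=0$ and
$$\bigl(F(\mathbf x0)-F(\mathbf x),\,F(\mathbf x1)-F(\mathbf x)\bigr)\in S$$
for every $\mathbf x$. No computability is required of $F$.

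## 3 The Necessity of Mixability

### 3.1 Games with Signals.

As in [KV00], in this subsection the game is given by a computable loss function $\lambda:\Omega\times[0,1]\to(-\infty,+\infty]$. This means that $s\in S$ if and only if $s\ge(\lambda(0,\gamma),\lambda(1,\gamma))$ for some $\gamma\in[0,1]$. The two lemmas below do not use this convention, and Theorem 2 will dispense with it.

**Theorem 1 ([KV00]).** *If predictive complexity exists for $(S,[0,1]^2)$, then $(S)$ is mixable.*

We need two lemmas. The first says that the convex hull of a non-convex $T_\beta$ has an edge of negative slope.

**Lemma 1.** *If $T_\beta$ is not convex, there are $w_0,w_1>0$ such that*
$$w_0\beta^{s_0}+w_1\beta^{s_1}\le 1\quad\text{for all } s\in S, \tag{1}$$
*with equality at two different points of $S$.*

*Proof.* Let $H$ be the convex hull of $T_\beta$, which is compact. Take a point of $H\setminus T_\beta$ and move it vertically upwards as far as $H$ allows. We reach a boundary point $h$ of $H$, and $h\notin T_\beta$ because $T_\beta$ is downward closed.

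Draw a supporting line to $H$ at $h$. Write $h$ as a convex combination of points of $T_\beta$ with positive weights. All these points lie on the line, so $h$ lies strictly between two of them, $u$ and $v$. Neither $u\le v$ nor $v\le u$ holds, since otherwise $h\le v$ or $h\le u$, and $h$ would belong to $T_\beta$. The line through $u$ and $v$ therefore has an equation $w_0t_0+w_1t_1=1$ with $w_0,w_1>0$. The set $T_\beta$ lies on one side of this line and contains the origin. This gives (1), with equality at the points of $S$ corresponding to $u$ and $v$. $\square$

**Lemma 2.** *Let $D$ be a dense subset of $S$ and let $C>0$. Suppose that for all $a,b\in D$ there is an admissible $F$ with*
$$F\le\min(\ell_a,\ell_b)+C. \tag{2}$$
*Then $T_\beta$ is convex whenever $\beta^{-C}<2$. In particular, $(S)$ is mixable.*

*Proof.* Suppose that $T_\beta$ is not convex; we show that $\beta^{-C}\ge2$. Take $w_0,w_1$ from Lemma 1. For $\mathbf x=x_1\dots x_n$, an admissible $F$, and $s\in S$, put
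$$M(\mathbf x)=w_{x_1}\cdots w_{x_n}\,\beta^{F(\mathbf x)},\qquad P_s(\mathbf x)=w_{x_1}\cdots w_{x_n}\,\beta^{\ell_s(\mathbf x)}.$$
We have $M(\Lambda)=1$, and (1), applied to the increments of $F$, gives $M(\mathbf x0)+M(\mathbf x1)\le M(\mathbf x)$. Hence $\sum_{|\mathbf x|=n}M(\mathbf x)\le1$ for every $n$. Inequality (2) says that $\max(P_a,P_b)\le\beta^{-C}M$, so
$$\sum_{|\mathbf x|=n}\max\bigl(P_a(\mathbf x),P_b(\mathbf x)\bigr)\le\beta^{-C} \tag{3}$$
for all $n$ and all $a,b\in D$. For fixed $n$ the left-hand side is continuous in $(a,b)$. Thus (3) holds for all $a,b\in S$.

Now let $a\ne b$ be points of equality in (1). Since $P_s(\mathbf x)=P_s(x_1)\cdots P_s(x_n)$, the functions $P_a$ and $P_b$ are two different Bernoulli measures. By the inequality between the geometric and arithmetic means,
$$\rho=\sum_{\omega\in\Omega}\sqrt{P_a(\omega)P_b(\omega)}<1.$$
As $\max(p,q)\ge p+q-\sqrt{pq}$ for $p,q\ge0$, the left-hand side of (3) is at least $2-\rho^n$. Letting $n\to\infty$, we get $\beta^{-C}\ge2$. $\square$

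*Proof of Theorem 1.* Let $\mathcal K$ be universal, and write the signal at trial $t$ as $(\gamma_t,\delta_t)$. The sums $\sum_t\lambda(x_t,\gamma_t)$ and $\sum_t\lambda(x_t,\delta_t)$ are superloss processes, so there is $C>0$ such that $\mathcal K$ exceeds neither by more than $C$.

Given $a,b\in S$, choose $\gamma,\delta\in[0,1]$ with $\lambda(\cdot,\gamma)\le a$ and $\lambda(\cdot,\delta)\le b$. Let $F(\mathbf x)$ be the value of $\mathcal K$ on $\mathbf x$ when every signal equals $(\gamma,\delta)$. Then $F$ is admissible and satisfies (2), so Lemma 2 applies with $D=S$. $\square$

*Remark 1.* Let $\eta^*$ be the supremum of those $\eta>0$ for which $T_{e^{-\eta}}$ is convex. Lemma 2, with $D=S\cap\mathbb R^2$, shows that any bound $C$ on the regret against two experts satisfies $C\ge(\ln2)/\eta^*$, even if the experts never change their predictions. This is the sharp lower bound of Watkins's theorem for two experts ([Vovk99, Theorem 8], [Vovk07, Appendix]).

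### 3.2 Arbitrary Generalised Games.

The signals and the function $\lambda$ served only to make one constant $C$ work for all pairs $a,b$. We now obtain such a constant from $\mathcal K$ alone.

**Theorem 2.** *Let $(S)$ be any generalised game, and let $\Sigma$ be either a single point or $[0,1]^2$. If predictive complexity exists for $(S,\Sigma)$, then $(S)$ is mixable.*

The proof needs an effective list of superpredictions. A universal process supplies one, even though no algorithm for $S$ is given. The choice of outcomes in the next lemma is borrowed from the proof of [KV00, Lemma 3].

**Lemma 3.** *Let $\mathcal K$ be universal for $(S)$ without signals. Then*
$$D=\{r\in\mathbb Q^2\mid \exists n\ge1\ \forall\mathbf x\in\Omega^n:\ \mathcal K(\mathbf x)<\ell_r(\mathbf x)\}$$
*is a computably enumerable dense subset of $S$.*

*Proof.* The set is enumerable because $\mathcal K$ is semicomputable from above.

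Let $r\in\mathbb Q^2\setminus S$. No $s\in S$ satisfies $s\le r$, so for every $\mathbf x$ some outcome $\omega$ has $\mathcal K(\mathbf x\omega)-\mathcal K(\mathbf x)>r_\omega$. Following such outcomes from $\Lambda$, we get strings of every positive length on which $\mathcal K>\ell_r$. Hence $r\notin D$, and so $D\subseteq S$.

If $r\in S\cap\mathbb Q^2$, then $\mathcal K\le\ell_r+C_r$ for some constant $C_r$. Taking $n>C_r/\varepsilon$ shows that $r+(\varepsilon,\varepsilon)\in D$ for every rational $\varepsilon>0$. Every point of $S\cap\mathbb R^2$ can be approached from above by such points, so $D$ is dense in $S$. $\square$

*Proof of Theorem 2.* If $\Sigma=[0,1]^2$, fix every signal to be $(0,0)$. A universal process then becomes universal for the game without signals, because a superloss process is free to ignore its signals. So we may assume that there are none.

Let $\mathcal K$ be universal. Take $D$ from Lemma 3, and let $(a^{(k)},b^{(k)})$, $k=0,1,\dots$, be a computable enumeration of $D\times D$. The prefix $0^k1$ will act as a signal announcing the $k$th pair. Put
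$$L_1(\mathbf y)=\begin{cases}\mathcal K(0^k1)+\ell_{a^{(k)}}(\mathbf x)&\text{if }\mathbf y=0^k1\mathbf x\text{ for some }k\text{ and }\mathbf x,\\ \mathcal K(\mathbf y)&\text{otherwise,}\end{cases}$$
and define $L_2$ in the same way with $b^{(k)}$ in place of $a^{(k)}$.

Both functions vanish at $\Lambda$ and are semicomputable from above. At a string $0^k1\mathbf x$ their pairs of increments are $a^{(k)}$ and $b^{(k)}$, respectively. At every other string their increments are those of $\mathcal K$. They are therefore superloss processes, and $\mathcal K\le\min(L_1,L_2)+C$ for some $C>0$.

For every $k$, the function $F(\mathbf x)=\mathcal K(0^k1\mathbf x)-\mathcal K(0^k1)$ is admissible and satisfies
$$F\le\min(\ell_{a^{(k)}},\ell_{b^{(k)}})+C.$$
By Lemma 2, $(S)$ is mixable. $\square$

## 4 Finite Outcome Spaces

The definitions of Section 2 make sense for $\Omega=\{0,\dots,m-1\}$, $m\ge2$, with $m$-tuples in place of pairs.

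**Theorem 3.** *Theorem 2 holds for every such outcome space.*

*Proof.* Only the proof of Lemma 1 used that $m=2$. It suffices to show that if $T_\beta$ is not convex, then some linear function with strictly positive coefficients has two maximisers on $T_\beta$. The maximum is positive, and dividing by it gives the analogue of (1). The following argument is a version of the density theorem of Arrow, Barankin and Blackwell [ABB53].

Suppose that every such function has only one maximiser on $T_\beta$. That point is then also its only maximiser on the convex hull $H$. Fix $z\in H$ and $k\ge1$, and let $h$ minimise
$$\Phi(t)=\sum_{\omega\in\Omega} e^{k(z_\omega-t_\omega)}$$
over $t\in H$. The derivative of $\Phi$ at $h$ towards any point of $H$ is non-negative. Hence $h$ maximises over $H$ the linear function with the positive coefficients $e^{k(z_\omega-h_\omega)}$, and so $h\in T_\beta$.

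From $\Phi(h)\le\Phi(z)=m$ we get $h_\omega\ge z_\omega-(\ln m)/k$ for all $\omega$. Let $k\to\infty$. Since $T_\beta$ is compact and downward closed, $z\in T_\beta$. Thus $T_\beta=H$ is convex. $\square$
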